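# The Held-Karp Bound for the 1,2-TSP: A Tight 10/9 Guarantee for Half-Integral Solutions and for Solutions without Five-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson showed that when every edge of a Traveling Salesman Problem costs 1 or 2, the optimal tour can cost 10/9 times the Held-Karp bound. This ratio is conjectured to be the worst possible. We prove the conjecture for all instances whose Subtour LP has a half-integral optimal solution. The best published bound for this case is 7/6.

For an arbitrary solution x of the Subtour LP, we construct a tour of cost at most (10/9)c·x + ν/9. Here ν is the largest number of vertex-disjoint five-cycles formed by cost-one edges in the support of x. The conjecture therefore also holds, with no integrality assumption, when these edges contain no five-cycle. The constant 10/9 is tight in both cases, and the tours can be found in polynomial time. For unrestricted instances we obtain 17/15, and the full conjecture remains open.

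# Chapter 1. Introduction

## 1.1 General Background

An instance of the 1,2-TSP has n ≥ 3 cities and a cost c_e ∈ {1,2} for each edge e of the complete graph on them. Let OPT be the cost of a cheapest tour. The Held-Karp bound W [4] is the value of the *Subtour LP*:

$$
\begin{aligned}
\text{minimize}\quad & c\cdot x\\
\text{subject to:}\quad & \textstyle\sum_{e\ni v}x_e=2 &&\text{for each city } v,\\
& x(U)\le |U|-1 &&\text{for each nonempty proper set } U \text{ of cities},\\
& x\ge 0 .
\end{aligned}
$$

Throughout, x(U) is the total value of the edges with both ends in U. A solution is *half-integral* if all its values lie in {0, 1/2, 1}.

Williamson [11] gave arbitrarily large instances with OPT = (10/9)W. The smallest has nine cities, and its cost-one edges form two triangles joined by three disjoint paths of two edges each. Putting 1/2 on the triangles and 1 on the paths shows that W = 9. A tour of cost 9 would use all three paths, and so would cross between the triangles an odd number of times. Hence OPT ≥ 10. This solution is half-integral, and its support has no five-cycle.

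Williamson asked whether the Held-Karp bound is as good as the 7/6-approximation algorithm of Papadimitriou and Yannakakis [7]. That approximation ratio was later reduced to 8/7 [1], [3], and a recent preprint announces a further improvement [12]. These ratios are measured against OPT, so they do not by themselves bound OPT/W.

Qian, Schalekamp, Williamson and van Zuylen [8] conjectured that OPT ≤ (10/9)W for every instance. They verified this for n ≤ 12 and for solutions with a special structure, and they proved a general bound of 5/4. The work closest to ours is that of Mnich and Mömke [5]. With one inequality added to the LP, they obtained 5/4 in general and 7/6 for half-integral solutions. They also obtained 10/9 when W = n and the support has maximum degree three.

Half-integral solutions are a natural test of the conjecture. For the metric TSP, Schalekamp, Williamson and van Zuylen [10] conjectured that the worst case is found among them.

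## 1.2 The Results

For a feasible solution x, let G_x be the graph of cost-one edges with x_e > 0. Let ν(x) be the largest number of vertex-disjoint five-cycles in G_x.

**Theorem 1.2.1** *Given a feasible solution x of the Subtour LP for a 1,2-TSP instance, one can find in polynomial time a tour of cost at most*

*(a) (10/9) c·x, if x is half-integral;*

*(b) (10/9) c·x + ν(x)/9, in every case.*

**Corollary 1.2.2** *The largest value of OPT/W is exactly 10/9 over instances with a half-integral optimal solution. It is also exactly 10/9 over instances with an optimal solution x such that G_x has no five-cycle. Every instance satisfies OPT ≤ (17/15)W.*

Proof: The nine-city instance gives both lower bounds. For the last statement, ν(x) ≤ n/5 ≤ W/5 and 10/9 + 1/45 = 17/15. ∎

Since 17/15 < 7/6, the answer to Williamson's question is yes. The second class in the corollary includes every instance whose cost-one edges form a bipartite graph.

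The theorem is really a statement about paths. Let d be the total value of x on cost-two edges, so that c·x = n + d. If the cities can be covered by p disjoint paths of G_x, then there is a tour of cost at most n + p. For part (a) we therefore need

$$9p\le n+10d. \tag{1.1}$$

Roughly, each end of a path must be paid for by 9/2 cities. We find these cities in two places. A cycle on five or more cities can hold the end of a path and pay for it. Alternatively, three paths of three or more cities whose ends are adjacent can contribute 3/2 each, as in the nine-city instance. We change x and contract parts of the graph until only these two situations, and cycles of at least nine cities, remain.

Several ingredients are familiar. Shrinking tight sets is standard in polyhedral work on the TSP [6]. Opening short cycles and attaching them to paths goes back to [7]. The constant 10/9 appears for 2-matchings in [10], where cycles cost nothing extra. Our main task is to pay for the cycles as well without using any city twice.

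Chapter 2 defines the contracted objects. Chapter 3 treats half-integral solutions, and Chapter 4 reduces the general case to that one.

# Chapter 2. Networks

## 2.1 Definition of a Network

A *network* N consists of nodes and edges. Each node has one or more *terminals*, a *weight* and a *demand*. There are five kinds of node.

| Node | Terminals | Weight | Demand | A cover may use |
|---|---|---|---|---|
| city | one | 1 | 2 | up to two edges |
| block | two or more | an integer ≥ 3 | 2 | up to two edges, at different terminals |
| plain leaf | one | 6 | 1 | up to one edge |
| dummy leaf | one | 5 | 1 | up to one edge |
| hinge leaf | two, with at most one edge each | 5 | 1 | up to two edges |

A block with more than two terminals must have weight at most 4. An edge joins two different terminals, and no two edges join the same two. An edge between terminals of one node is a *loop*, and only blocks may have loops. We write w(U) for the weight of a set U of nodes.

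A *cover* is a set of edges that obeys the last column of the table and forms no cycle on the nodes. A loop counts as a cycle. A cover divides the nodes into paths, and its *cost* is the number of these paths, not counting isolated dummies. Let p(N) be the least cost of a cover.

A *ring* is a set U of cities and blocks such that some cycle passes through exactly the nodes of U, meeting each block at two different terminals. A single block with a loop is a ring.

A *solution* x gives each edge a value in (0,1]. An edge whose value falls to zero is deleted. The *load* of a terminal is the total value of its edges, and the load of a node is the sum over its terminals. We require:

- **(L)** Each terminal of a block has load at most 1, and each node has load at most its demand.
- **(S)** x(U) ≤ |U| − 1 for each nonempty set U of nodes with w(U) ≤ 4.
- **(R)** x(U) ≤ |U| − 1/2 for each ring U with 5 ≤ w(U) ≤ 8.

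Constraint (R) asks for only half the connectivity of a subtour constraint. A ring on which it is tight has one unit of demand left, and so can become a leaf. No set containing a leaf is constrained by (S) or (R).

The *deficiency* D is the total demand minus the total load. The *budget* is

$$B(N,x)=w(N)+5D,$$

and the *excess* is 9p(N) − B(N,x). If N is G_x with every node a city, then D = 2d, and (1.1) says that the excess is at most zero.

The *size* of N is its total number of nodes, terminals and edges. A *reduction* replaces (N,x) by a smaller network and solution whose excess is at least as large.

## 2.2 Contractions

Most of our reductions replace a set U by one node. Edges leaving U keep their values and are assigned to terminals of the new node. Edges inside U are deleted unless we say that they become a loop. If edges become parallel, we keep one and give it their total value.

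We say that at most two edges can be *routed through* U if there is a path on exactly the nodes of U that obeys the table after these edges are attached at its ends. Two edges must be attached at opposite ends. In each contraction, every choice of edges allowed at the new node can be routed through U. A cover of the new network therefore expands to a cover of the old one at no greater cost.

When the new node is a block, its weight will be w(U), and the deleted edges will have total value |U| − 1. Expanding the block then preserves the weight of any set T containing it, and also the quantity x(T) − |T|. Rings expand to rings. Hence (S) and (R) remain true, and D is unchanged.

**Lemma 2.2.1** *If an edge e of value 1 does not join two cities, then there is a reduction.*

Proof: Suppose that e is a loop. Its block has weight at least 9 by (S) and (R), and it has no other edge. Delete the block. This lowers p by 1 and the budget by at least 9. The same argument applies if e joins two leaves, whose total weight is at least 10.

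If e joins a leaf to a city or block, replace the two nodes by a plain leaf. Their weight was at least 6, and D does not change.

Otherwise, replace the two nodes by a block with two terminals, one for the remaining edges of each old node. Any other edges between the two nodes become a loop. Each new terminal has load at most 1.

In the last two cases, e is the only edge at any block terminal that it meets. Thus e provides the required routings. ∎

**Lemma 2.2.2** *If |U| ≥ 2, 3 ≤ w(U) ≤ 4 and x(U) = |U| − 1, then there is a reduction.*

Proof: Take U minimal, and assume that Lemma 2.2.1 does not apply. We replace U by a block.

Suppose that U is a city and a block of weight 3. Give the new block one terminal for each old node. Each has load at most 1. The city has edges to at least two terminals of the old block, so whichever terminal a cover uses, another is available for the connection to the city.

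Suppose that U is three cities. If they induce a path, both edges have value 1, and the two end cities become the terminals. If they induce a triangle, each city becomes a terminal. Each city has load at least 1 inside U, so (L) holds.

Finally, suppose that U is four cities. No three of them are tight, so each has load greater than 1 inside U and hence at least two neighbors in U. There is therefore a cycle v₁v₂v₃v₄, and consecutive cities on it are the ends of a path through U.

If v₂v₄ is an edge, then v₁v₂v₄v₃ is also such a path, and we make v₁ and v₃ separate terminals. Otherwise we give them one common terminal. In that case every edge inside U meets v₁ or v₃, so the common terminal has load at most 4 − 3 = 1. Treat v₂ and v₄ in the same way. ∎

**Lemma 2.2.3** *A ring U with x(U) = |U| − 1/2 can be replaced by a plain leaf, changing the budget by 6 − w(U). This is a reduction if w(U) ≥ 6.*

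Proof: The edges inside U use all but one unit of its demand. So the leaf satisfies (L), and D is unchanged. To route an edge f through U, take the cycle of the ring and remove one of its edges at the node met by f. If a cycle edge shares a terminal with f, remove such an edge. ∎

All three lemmas preserve half-integrality and the property D = 0.

# Chapter 3. The Half-Integral Case

This chapter proves the following theorem.

**Theorem 3.0.1** *If x is a half-integral solution on a network N without hinges, then 9p(N) ≤ B(N,x).*

## 3.1 Normal Networks

A *site* is a city, a terminal of a block, or a leaf. We call (N,x) *normal* if x is half-integral, D = 0, every block has two terminals, and no two edges join the same two sites. A normal network may have hinges.

We can make the network of Theorem 3.0.1 normal without lowering its excess. The total load is twice the total value of the edges, so D is an integer. Add D dummies, each with two half-units of edges, and use these edges to fill the unused demand subject to (L). The budget is unchanged. Deleting the new dummies from a cover does not raise its cost.

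Every block now has terminal loads in {0, 1/2, 1} that sum to 2. Merge its terminals into two groups of load 1. This only restricts the covers and rings. If two edges join the same two sites, keep one and give it value 1. We repeat these last two steps after every reduction.

Suppose that Theorem 3.0.1 is false. **For the rest of the chapter, (N,x) is a smallest normal network with positive excess.**

Call an edge a *half-edge* or a *1-edge* according to its value. By Lemmas 2.2.1 and 2.2.2, every 1-edge joins two cities, and no two 1-edges meet. We call two cities joined by a 1-edge a *pair*. The only sets tight in (S) are single nodes and pairs.

## 3.2 Rings and Ladders

**Lemma 3.2.1** *No ring U of weight at least 5 has x(U) = |U| − 1/2, and N has no loops.*

Proof: By Lemma 2.2.3 we need only consider w(U) = 5. The edges leaving U have total value 1.

If U is a single block, then each terminal has one half-edge leaving U. Delete the loop and make the block a hinge. This is a reduction.

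Otherwise, let v be a node of U, and let t be the value of its edges leaving U. By (S), v has no loop, and

$$|U|-\tfrac52+t=x(U\setminus\{v\})\le |U|-2 .$$

Thus t ≤ 1/2, and exactly two nodes have t = 1/2. Since w(U) = 5, one of them is a city v. The set U∖{v} is tight and has weight 4, so it is a block. The edges from v to its two terminals have total value 3/2. One of them is then a 1-edge, which is impossible.

Finally, a loop would be a half-edge on a block of weight at least 5, and we have just excluded such a ring. ∎

Every constraint (R) therefore has slack at least 1/2.

A *piece* is a block or a pair, and its two sites are its *ends*. Each end has exactly two half-edges, and both leave the piece.

**Lemma 3.2.2** *No site outside a piece has edges to both of its ends.*

Proof: Suppose that a site of the node v has edges to both ends of P. Contract v and P as in Lemma 2.2.1, treating these two half-edges as one edge of value 1.

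The other two half-edges of P go to a single new terminal. If v is a leaf, the new node is a plain leaf. Otherwise it is a block whose second terminal receives the remaining edges of v, and any remaining edges between v and P become a loop.

If a cover uses an edge at one end of P, we connect v to the other end. So the required routings exist, and this is a reduction. ∎

Two pieces are *linked* if two half-edges match the ends of one with the ends of the other. Rounding both of these edges up would close a cycle, possibly of weight 5. The next lemma removes this danger.

**Lemma 3.2.3** *No two pieces are linked.*

Proof: Otherwise, take a maximal sequence P₁, …, P_k of distinct pieces, with k ≥ 2, in which consecutive pieces are linked. Call their union L a *ladder*. From either end of P_k we can zigzag through P_k, P_{k−1}, …, P_i for any i. The same is true starting from P₁.

Two pairs cannot be linked, since they would form a tight set of weight 4. Hence w(L) ≥ 5. If w(L) = 5, then k = 2, and we number the pieces so that P₁ is a block and P₂ is a pair.

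Apart from the links, there is one half-edge at each end of P₁ and one at each end of P_k. There are three cases, according to how many of these edges join P₁ to P_k. In the first two cases k ≥ 3, by Lemma 3.2.2.

*Two edges join P₁ to P_k.* Then no edge leaves L. Suppose that w(L) ≤ 8. Since no two pairs are linked, L consists of a pair and two blocks of weight 3. The four half-edges at the pair form a cycle through L, so L is a ring that violates (R). Hence w(L) ≥ 9. One path covers L, so deleting L is a reduction.

*One edge joins P₁ to P_k.* Two half-edges leave L, and each can be routed through L by a zigzag. Since w(L) ≥ 7, replacing L by a plain leaf is a reduction.

*No edge joins P₁ to P_k.* Let the two edges at P₁ go to sites y and z outside L. These sites are different by Lemma 3.2.2. They are not the ends of one piece, by maximality.

Replace these two edges by a half-edge yz. Replace L by a leaf that carries the two edges leaving P_k. The leaf is a hinge if w(L) = 5 and is plain otherwise. All demands are still met, and the budget does not increase.

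A cover of the new network expands as follows. If it uses the new edge yz, route that edge through P₁ and let the leaf stand for P₂, …, P_k. Otherwise let the leaf stand for all of L. In either case a zigzag routes any single edge at the leaf.

It remains to expand a hinge at which both edges are used. These edges meet the two cities of P₂. If P₁ has been used for yz, connect the two cities by their 1-edge. Otherwise connect them through P₁. The cost of the cover is preserved.

The new edge adds 1/2 only to sets containing both y and z. Such a set is neither a single node nor a pair, so (S) still holds. If (R) also holds, we have a reduction.

If (R) fails, some ring U of the new network contains y and z and has value |U|. In N, the only edges leaving U are the two that go to P₁, and x(U) = |U| − 1/2. By Lemma 3.2.1, U is not a ring of N, so its cycle uses the new edge. Thus the two edges from P₁ can be routed through U.

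Either edge leaving P_k can now be routed through L ∪ U: zigzag down to P₁ and continue through U. Replacing L ∪ U by a plain leaf is a reduction. ∎

## 3.3 Rounding

In this section, paths and cycles are taken in the graph whose vertices are the sites. Let H be its subgraph of half-edges. A city that is not in a pair has degree 4 in H, and every other site has degree 2.

An even cycle is *good* if its edges can be labelled alternately *up* and *down* so that all up edges and at least one down edge are half-edges. To *round* it, add 1/2 to the up edges and subtract 1/2 from the down edges. This preserves the load of every site and deletes an edge.

**Lemma 3.3.1** *There is no cycle on four cities, and every triangle of cities consists of half-edges.*

Proof: A triangle with a 1-edge, or a four-cycle with two 1-edges, would be tight in (S) or would violate it. Any other four-cycle is good, so round it.

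A set containing both up edges also contains both down edges. Thus no x(U) increases by more than 1/2, and single nodes and pairs do not increase at all. All constraints still hold, and we have a reduction. ∎

**Lemma 3.3.2** *Suppose that there is no good cycle. Then:*

*(a) Each edge of H lies on exactly one cycle of H. These cycles are odd, and any two share at most one site.*

*(b) No 1-edge has both ends in one component of H, and no two 1-edges join the same two components.*

Proof: Every even cycle of H is good, so H has none. A 2-connected graph without an even cycle is an odd cycle. All degrees in H are even, so H has no bridge. This proves (a).

Any two sites in one component are joined by a path of odd length in H. To see this, take any path between them. It begins with an arc of an odd cycle, and replacing that arc by the complementary arc changes the parity.

A 1-edge inside a component now closes a good cycle with such a path, which has length at least 3. Two 1-edges between the same two components close an even cycle with two such paths. Label the 1-edges down. This cycle is good unless both paths are single edges, and Lemma 3.3.1 excludes that. ∎

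A *circuit* is a closed walk with alternating labels, written as a sequence of edges, of one of the following types. The last two are allowed only when there is no good cycle.

1. A good cycle.
2. Two odd cycles of H that share one site v. The walk starts at v with an up edge and goes around each cycle in turn.
3. A 1-edge aa′ together with disjoint odd cycles of H through a and a′. The walk starts at a with an up edge, goes around the first cycle, crosses aa′, goes around the second cycle, and crosses back. Both crossings are down.

Rounding a whole circuit preserves all loads and deletes an edge. We will use the following observation.

(∗) Two up edges meet only at v, a or a′, where they are the first and last edges of one of the odd cycles. In particular, no path consists of three up edges.

**Lemma 3.3.3** *There is no circuit.*

Proof: Suppose that there is one. For an interval I of consecutive positions in its sequence, let x^I be the result of making only the changes in I. Call I *closing* if x^I(U) ≥ |U| for some ring U of weight 6, 7 or 8.

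If no interval is closing, let I be the whole circuit and let U be empty. Our new solution is x^I.

Otherwise, choose a minimal closing interval I, with its ring U. By minimality, the first and last edges of I are up edges inside U, and x^I(U) = |U|. The changes in load cancel except at the two ends of I, which each gain 1/2 and both lie in U. The edges leaving U therefore have total value

$$(2|U|+1)-2|U|=1$$

under x^I. Replace U by a plain leaf, and use x^I on the remaining edges. Covers expand as in Lemma 2.2.3, and the budget does not increase.

In both cases the new network is smaller, satisfies (L), and has no deficiency. It remains to check (S) and (R) for a set T disjoint from U.

*Rings of weight 6, 7 or 8.* If x^I(T) ≥ |T|, then I is a minimal closing interval. Its first edge must then lie inside T as well as U, which is impossible.

*Sets of weight at most 4.* The constraint holds if the edges inside T form a forest on its nodes. Otherwise, by Lemmas 3.2.1, 3.2.2 and 3.3.1, they form a triangle of half-edges on three cities, with at most one further edge.

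It suffices to show that the triangle has value at most 2 under x^I. This is clear unless two of its edges are up edges in I. In that case, (∗) and Lemma 3.3.2(a) show that the triangle is one of the odd cycles of the circuit. Its third edge lies between the other two in the sequence, so it belongs to I and falls to zero.

*Rings of weight 5.* By Lemmas 3.2.1 and 3.2.2, T is either a block and two cities, or five cities. By Lemmas 3.2.2 and 3.3.1, the only edges inside T are those of its cycle. So if x^I(T) ≥ |T|, each of these edges is a 1-edge or an up edge.

If T contains a block, then its two cities are not a pair, by Lemma 3.2.3. All three edges are then up, contrary to (∗).

Now let T be five cities. No two 1-edges meet and no three up edges are consecutive, so the cycle has exactly two 1-edges. They are connected by one half-edge on one side and by two up edges on the other. Since two up edges meet, the circuit has type 2 or 3, and there is no good cycle. The two 1-edges contradict Lemma 3.3.2(b).

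All constraints hold, so we have a reduction. ∎

**Corollary 3.3.4** *N has no cities, and H is a disjoint union of odd cycles.*

Proof: There is no good cycle, so Lemma 3.3.2 applies. A city of degree 4 in H gives a circuit of type 2. A pair gives a circuit of type 3. All other sites have degree 2. ∎

## 3.4 Counting the Paths

Proof of Theorem 3.0.1: The network N consists of blocks and leaves. By Lemmas 3.2.1–3.2.3 and normality, it has no loops, and no two edges join the same two nodes. Every cycle on its nodes therefore has at least three nodes and weight at least 9.

Choose edges from each cycle Z of H as follows.

- If Z contains a dummy, call one dummy *special* and take a perfect matching of the other sites of Z.
- Otherwise, if Z contains a hinge, call one hinge *special*. Take both of its edges and a perfect matching of the remaining sites.
- Otherwise, call three consecutive sites a *fork* and take a perfect matching of the other sites.

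The chosen edges obey the table, and they form paths and cycles on the nodes. Let q be the number of cycles. No node with a fork site lies on one of them. Delete one edge from each cycle.

Now treat the forks in turn. The three sites r, s, t of a fork have no chosen edge, and a path contains at most two such sites. Hence one of the edges rs and st joins two different paths. Add that edge. At the end we have a cover.

Let f be the number of forks, and let ℓ be the number of leaves that are not special. Set aside the q opened cycles and the special dummies. The remaining paths have ℓ + f ends, one for each leaf that is not special and one for the unused site of each fork. An isolated node is counted here as having two ends. Therefore

$$9p(N)\le 9q+\tfrac92\,\ell+\tfrac92\,f .$$

We pay for the right side with the weights. The nodes of each opened cycle pay 9. Each of the ℓ leaves pays 9/2. Each of the three sites of a fork pays 3/2.

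A fork site belongs to a block or a plain leaf. A block has at most two fork sites and weight at least 3. A plain leaf has weight 6 = 9/2 + 3/2. Thus no node pays more than its weight, and 9p(N) ≤ w(N) = B(N,x). This contradicts the choice of (N,x). ∎

Reed [9] proved that a connected cubic graph on n vertices can be covered by ⌈n/9⌉ disjoint paths. Theorem 3.0.1 gives a counterpart for degree four.

**Corollary 3.4.1** *The vertices of a connected 4-regular simple graph on n ≥ 9 vertices can be covered by at most n/9 disjoint paths.*

Proof: Make each vertex a city and give each edge value 1/2, so that D = 0. Since the graph is simple, (S) holds. At least two edges leave every nonempty proper set, so (R) holds. ∎

# Chapter 4. The General Case

We now show how to reach a half-integral solution from an arbitrary one.

**Lemma 4.0.1** *Let G be a network consisting only of cities, and let x be any solution on it. If G has at most ν vertex-disjoint five-cycles, then 9p(G) ≤ B(G,x) + ν.*

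Proof: On the current network, take a vertex of the polytope given by (L), (S), (R) and 0 ≤ x ≤ 1 that maximizes the total edge value. Moving to this vertex does not increase D. Then perform the first of the following steps that applies, and repeat.

1. Delete an edge of value zero.
2. Apply Lemma 2.2.1 or Lemma 2.2.2.
3. If a block has more than two terminals and one has load 1, merge the others into one terminal.
4. If a constraint (R) is tight, apply Lemma 2.2.3.

Each step decreases the size. Each is a reduction, except that step 4 raises the budget by 1 when the ring has weight 5.

The weight of a block is the number of original cities that it represents, and rings expand to rings. A ring of weight 5 therefore expands to a five-cycle of G. Once it has become a leaf, its cities belong to no later ring. So the budget is raised at most ν times.

Suppose that no step applies. Call the following objects *points*: cities, leaves, terminals of blocks with two terminals, and blocks with more than two terminals. Each edge joins two different points. Apart from redundant constraints, the only tight ones are bounds x_e ≤ 1 and integer bounds on the loads of points. Thus x is a vertex of a fractional b-matching polytope.

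Such a vertex is half-integral, by the following classical argument (see [2]). Copy x to the bipartite double cover, where the corresponding polytope is integral. Write the copy as a convex combination of integral points, and average the two copies of each edge. This expresses x as a convex combination of half-integral feasible points. Since x is a vertex, it is one of them.

No hinge has been created, so Theorem 3.0.1 applies to the final network. Undoing the steps proves the lemma. ∎

Proof of Theorem 1.2.1: If n ≤ 8, first check directly whether G_x has a Hamiltonian cycle. If it does, that tour costs n ≤ c·x.

In all remaining cases, x restricted to G_x is a solution in the sense of Chapter 2. For proper subsets, (S) and (R) follow from the Subtour LP. The set of all cities is unconstrained if n ≥ 9. It is also unconstrained if 5 ≤ n ≤ 8, because it is not a ring. If n ≤ 4, then G_x is a forest, or has four cities and consists of a triangle with at most one further edge. Its total value is then at most n − 1.

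The budget is n + 10d. By Lemma 4.0.1, there is a cover by p paths with 9p ≤ n + 10d + ν(x). Joining the paths gives a tour of cost at most

$$n+p\le \tfrac{10}{9}(n+d)+\tfrac19\nu(x)=\tfrac{10}{9}\,c\cdot x+\tfrac19\nu(x).$$

If x is half-integral, Theorem 3.0.1 gives the same bound without the last term.

The proofs are constructive. The sets in (S) and (R) have at most eight nodes, so they can be listed, and the linear programs have polynomial size. Each lemma in Chapter 3 either finds a reduction or establishes the stated structure.

We need not search for arbitrary good cycles. It is enough to look for the four-cycles of Lemma 3.3.1, even cycles of H, and the cycles built in the proof of Lemma 3.3.2. If there are none, the conclusions of Lemma 3.3.2 hold, and these are all that the later arguments use.

The number of reductions is bounded by the size of the network. We apply them until the cover of Section 3.4 is available, and then expand that cover in reverse order. ∎

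# Chapter 5. Conclusions and Open Problems

We have shown that Williamson's nine-city instance is a worst case among half-integral solutions, and among solutions whose cost-one support has no five-cycle. We have not proved the 10/9 conjecture for all instances. In any counterexample, every optimal solution must fail to be half-integral and must have a five-cycle of cost-one edges in its support.

The loss in the general case occurs at one step, where Lemma 4.0.1 turns a ring of weight 5 into a leaf of weight 6. In the half-integral case such a ring becomes a hinge at no charge, because a path can pass through it between its two outside edges. A general ring may have many outside edges, and the two that survive later rounding need not be joined by such a path. Can the rounding be guided so that they are? That would settle the conjecture.

Our bounds use subtour constraints only on sets of at most eight cities, and only half of their strength on sets of five or more. Can the other constraints be used to improve on 10/9 when the cost-one edges form a bipartite graph? The triangles of the nine-city instance cannot occur there.

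# Bibliography

[1] A. Adamaszek, M. Mnich, K. Paluch (2018). New approximation algorithms for (1,2)-TSP. *Proc. 45th ICALP*, 9:1–9:14.

[2] M.L. Balinski (1965). Integer programming: methods, uses, computation. *Management Sci. 12*, 253–313.

[3] P. Berman, M. Karpinski (2006). 8/7-approximation algorithm for (1,2)-TSP. *Proc. 17th ACM-SIAM Symposium on Discrete Algorithms*, 641–648.

[4] M. Held, R.M. Karp (1970). The traveling-salesman problem and minimum spanning trees. *Oper. Res. 18*, 1138–1162.

[5] M. Mnich, T. Mömke (2018). Improved integrality gap upper bounds for traveling salesperson problems with distances one and two. *European J. Oper. Res. 266*, 436–457.

[6] M.W. Padberg, M. Grötschel (1985). Polyhedral computations. In: E.L. Lawler, J.K. Lenstra, A.H.G. Rinnooy Kan, D.B. Shmoys (eds.), *The Traveling Salesman Problem*, Wiley, Chichester.

[7] C.H. Papadimitriou, M. Yannakakis (1993). The traveling salesman problem with distances one and two. *Math. Oper. Res. 18*, 1–11.

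[8] J. Qian, F. Schalekamp, D.P. Williamson, A. van Zuylen (2015). On the integrality gap of the subtour LP for the 1,2-TSP. *Math. Programming 150*, 131–151.

[9] B. Reed (1996). Paths, stars and the number three. *Combin. Probab. Comput. 5*, 277–295.

[10] F. Schalekamp, D.P. Williamson, A. van Zuylen (2014). 2-matchings, the traveling salesman problem, and the subtour LP: a proof of the Boyd-Carr conjecture. *Math. Oper. Res. 39*, 403–417.

[11] D.P. Williamson (1990). *Analysis of the Held-Karp Heuristic for the Traveling Salesman Problem*. Master's thesis, Massachusetts Institute of Technology.

[12] *Improved Approximation Ratio for the (1,2)-TSP via an Asymptotically Tight Analysis of k-Opt* (2026). Preprint, arXiv:2612.22863.
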